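# PAC Portfolio Bandits with Risk Constraints: The Price of Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed confidence identification of the best portfolio (convex combination) of $K$ arms under a quantile constraint, an extension suggested by (David *et al.* 2018). The arms may be dependent. The learner may pull any portfolio, but observes only its return. Take rewards in $[0,1]$, threshold $1/2$, a fixed risk level, and portfolio densities bounded by a fixed $L\ge4$. For every $K\ge2$, small accuracy $\epsilon$ and $\delta\le1/8$, we prove that the number of pulls needed to succeed with probability $1-\delta$ is

$$\binom{K+\Theta(1/\epsilon)}{K}\ln\frac1\delta ,$$

up to a factor $O(\ln^4(1/\epsilon))$. This is $\tilde\Theta(\epsilon^{-K})$ for a fixed number of arms, and $K^{\Theta(1/\epsilon)}$ for many arms. Hence no guarantee polynomial in $K$ and $1/\epsilon$ is possible, although such guarantees hold for single arms and for portfolios of independent arms. For $\sigma$-sub-Gaussian arms with $\sigma L\ge 8$ and small $\epsilon$, we show that as $K\to\infty$ the exponent of $K$ is $\Theta(\sigma L\sqrt{\ln(1/\epsilon)}/\epsilon)$.

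## 1 Introduction

In the *PAC bandit* problem, a learner samples $K$ unknown distributions and must return, with confidence $1-\delta$, an arm whose mean is within $\epsilon$ of the best. This takes $\Theta(K\epsilon^{-2}\ln(1/\delta))$ pulls (Even-Dar *et al.* 2006; Mannor and Tsitsiklis 2004). A risk-averse version was introduced in (David *et al.* 2018), where only arms whose $\alpha$-quantile is at least $\beta$ are allowed to compete. Up to logarithmic factors, the constraint leaves the worst-case cost unchanged.

That paper closes by pointing out that a risk constraint makes convex combinations of arms worthwhile, since diversification can turn a risky arm into a useful one. The risk of a combination depends on the *joint* law of the arms, which single-arm pulls do not reveal. A learner facing dependent arms must therefore pull combinations as well.

In this paper, we determine how far the guarantees of (David *et al.* 2018) carry over to this setting. Two benchmarks suggest that they might survive. If each pull revealed the whole reward vector, uniform convergence over halfspaces would solve the problem with $O((K+\ln(1/\delta))/\epsilon^2)$ pulls. If the arms were independent, $K$ single-arm pulls would simulate one such vector. We show that with dependent arms and scalar observations the cost is superpolynomial, and we identify it.

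Our feedback model is the full-bandit model of (Du *et al.* 2021), who study regret for a mean-covariance objective. It is also the model of linear bandits with a random parameter (Shamir 2015; Ezer *et al.* 2026), where the objective is the mean. In these works the objective involves at most two moments. Later work on risk-constrained identification, such as (Hou *et al.* 2023), selects a single arm.

The closest lower-bound we know is in (Simchowitz *et al.* 2016). There the learner pulls $d$ arms and earns their maximum. A planted set of $d$ dependent arms, all of whose proper subsets look independent, forces about $\binom Kd$ pulls, with a gap of at most $2^{-d}$. We borrow the idea of planted dependence. Our instances must have a gap of order $1/d$, and must resist a learner who can put arbitrary weights on all the arms at once.

On the algorithmic side, treating our problem as a Lipschitz bandit (Kleinberg *et al.* 2008) gives $\tilde O(\epsilon^{-(K+1)})$ pulls for fixed $K$. Enumerating sparse portfolios gives $K^{\tilde O(1/\epsilon^2)}$ pulls for large $K$. Neither is optimal. Our contributions, for portfolio densities bounded by $L$ and small $\epsilon$, are as follows.

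**1)** For rewards in $[0,1]$, $\beta=1/2$ and $L\ge4$, we prove a lower-bound of $\frac12\binom{K+\lfloor c/\epsilon\rfloor}{K}\ln(1/\delta)$ for every $K\ge2$, where $c$ depends only on $\alpha$ (Section 3.1). It holds whatever accuracy is required of the mean.

**2)** For rewards in $[0,1]$, we give a non-adaptive algorithm that uses $O\big(\binom{K+\lfloor80L/\epsilon\rfloor}{K}\ln^4(L/\epsilon)\ln(1/\delta)\big)$ pulls when the mean is also required to accuracy $\epsilon$ (Section 4). Thus, up to logarithmic factors, two arms cost $\epsilon^{-2}$, three cost $\epsilon^{-3}$, and so on, while $K=\lceil1/\epsilon\rceil$ arms cost $e^{\Theta(K)}$.

**3)** We find the exponent of $K$, as $K\to\infty$, up to absolute constants (Sections 3.2 and 4). It is $\Theta(L/\epsilon)$ for rewards in $[0,1]$ with $\beta=1/2$ and $L\ge4$. It is $\Theta(\sigma L\sqrt{\ln(1/\epsilon)}/\epsilon)$ for $\sigma$-sub-Gaussian rewards with $\sigma L\ge8$. So these two classes, which have the same worst-case cost for single arms, differ here in the exponent.

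## 2 Problem Formulation

An instance is the law of a random vector $X\in\mathbb R^K$, $K\ge2$, with mean $\mu$. A *portfolio* is a point $w$ of the probability simplex $\mathcal W\subset\mathbb R^K$. Its return $Y_w=\langle w,X\rangle$ has mean $\mu_w$ and CDF $F_w$.

**Definition 1.** *Let $\rho_w(\alpha)=\inf\{x:1-\alpha\le F_w(x)\}$. A portfolio is* feasible *if $\rho_w(\alpha)\ge\beta$. Let $\mu^*$ be the supremum of $\mu_w$ over feasible portfolios. A portfolio is* acceptable *if $\rho_w(\alpha-\epsilon_\rho)\ge\beta$ and $\mu_w\ge\mu^*-\epsilon_\mu$.*

This is the criterion of (David *et al.* 2018), with portfolios in place of arms. Throughout, $\alpha\in(0,1)$, $\epsilon_\mu\in(0,1)$, $\epsilon\triangleq\epsilon_\rho\in(0,\alpha)$ and $a\triangleq\min(\alpha,1-\alpha)$. When $F_w$ is continuous, for any $\alpha'\in(0,1)$,

$$F_w(\beta)<1-\alpha'\ \Longrightarrow\ \rho_w(\alpha')\ge\beta\ \Longrightarrow\ F_w(\beta)\le1-\alpha'. \tag{1}$$

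At round $t$, the learner chooses $w_t\in\mathcal W$ and observes $\langle w_t,X_t\rangle$, where the $X_t$ are independent copies of $X$. The learner may be adaptive and randomized. It is *$(\epsilon_\mu,\epsilon_\rho,\delta)$-correct with budget $T$* on a class if, on every instance of the class that has a feasible portfolio, it returns an acceptable portfolio within $T$ pulls with probability at least $1-\delta$. We denote the least such budget by $T^*$, and consider two classes:

- $\mathcal B(L)$: $X\in[0,1]^K$, and every $Y_w$ has a density bounded by $L$.
- $\mathcal S(\sigma,L)$: $\mathbb Ee^{\lambda(X_k-\mu_k)}\le e^{\lambda^2\sigma^2/2}$ for all $k$ and $\lambda$, and every $Y_w$ has a density bounded by $L$.

The density condition holds, for example, when all the arms share an independent additive market factor whose density is at most $L$. It cannot simply be dropped.

**Proposition 2.** *Let $\alpha>1/2+\epsilon$. For every learner, there are two jointly Gaussian arms, with variances at most one and a feasible portfolio, on which it returns an acceptable portfolio with probability zero.*

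*Proof.* For $\theta\in(0,1)$, let $X=(\beta,\beta)+(1-\theta,-\theta)G$ with $G$ standard normal. Identify a portfolio with its first weight $w$, so that $Y_w=\beta+(w-\theta)G$. The portfolio $w=\theta$ is feasible, and no other is acceptable.

Draw $\theta$ uniformly and fix the learner's internal randomness. Until the learner first pulls or returns $w=\theta$, its observations have a Lebesgue density. Each observation sequence determines a single next choice, which equals $\theta$ only for a null set of $\theta$. By Fubini's theorem, the first such choice occurs at any given round with probability zero. Summing over rounds proves the claim. □

Finally, let $\mathcal N_d$ be the set of nonnegative integer vectors in $\mathbb R^K$ with sum $d$, and let $N_d=|\mathcal N_d|=\binom{K+d-1}{d}$. This is also the dimension of the space of polynomials of degree at most $d$ on $\mathcal W$. The lower-bounds use the first interpretation, and the algorithm uses the second.

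## 3 Lower Bounds

We first prove a bound for bounded arms that holds for every $K$ (Section 3.1). We then retune the construction to obtain the exponent of $K$ in both classes (Section 3.2). We make no attempt to optimize constants.

### 3.1 Lower-Bound for Bounded Arms

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. Let $\beta=1/2$, $L\ge4$, $\epsilon\le c'a$ and $\delta\le1/8$. Then, for every $K\ge2$ and every $\epsilon_\mu$,*

$$T^*(\mathcal B(L))\ge\frac12\binom{K+\lfloor ca/\epsilon\rfloor}{K}\ln\frac1\delta .$$

We define a reference hypothesis $H_0$ and a hypothesis $H_n$ for each $n\in\mathcal N_d$. Under $H_0$, all portfolios narrowly violate the constraint. Under $H_n$, a ripple in the joint density makes the portfolio $n/d$ feasible.

Assume $\epsilon\le a/4$. Fix $p\in(0,a]$, numbers $B,W,r>0$, and an odd function $h:\mathbb R\to[-\frac12,\frac12]$. For $M\in[-\frac W2,\frac W2]$ and $U\in[-\frac12,\frac12]^K$, write

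$$Z_w=M+B\langle w,U\rangle .$$

Under $H_0$, the pair $(M,U)$ is uniform, and we write $\mathbb E_0$ for its expectation. Under $H_n$, its density relative to the uniform law is $1-h(Z_{n/d})$. This integrates to one because $h$ is odd. Under every hypothesis, the rewards are drawn as follows.

- With probability $p$, $X_k=\beta+M+BU_k$ for all $k$.
- Otherwise, $X_k=\beta+V$ for all $k$. Here $V$ is uniform on $[-r,0]$ with probability $\gamma$, and uniform on $[0,r]$ with probability $1-\gamma$.

We choose $\gamma$ so that $p/2+(1-p)\gamma=1-\alpha+2\epsilon$. This is possible because $p\le a$ and $\epsilon\le a/4$. Every portfolio has a density bounded by

$$\frac{3p}{2W}+\frac1r . \tag{2}$$

We define the *gain* and the *information* of a portfolio $w$ by

$$g_n(w)=\mathbb E_0\big[h(Z_{n/d})\mathbf 1\{Z_w\le0\}\big],\qquad I_n(w)=\mathbb E_0\big[\psi_{n,w}(Z_w)^2\big],$$

where $\psi_{n,w}(z)=\mathbb E_0[h(Z_{n/d})\mid Z_w=z]$. By the Cauchy–Schwarz inequality, $g_n(w)^2\le I_n(w)$. Under $H_n$,

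$$F_w(\beta)=1-\alpha+2\epsilon-p\,g_n(w). \tag{3}$$

**Lemma 4.** *Let $\delta\le1/8$ and $\emptyset\ne\mathcal N\subseteq\mathcal N_d$. Suppose that*

*(i) $p\,g_n(n/d)>2\epsilon$ for all $n\in\mathcal N$;*

*(ii) $(p/\epsilon)^2\sum_{n\in\mathcal N}g_n(w)^2\le|\mathcal N|/2$ for all $w$;*

*(iii) $\sum_{n\in\mathcal N}I_n(w)\le I$ for all $w$.*

*Then a learner that is correct with budget $T$ on all $H_n$, $n\in\mathcal N$, has $T\ge|\mathcal N|\ln(1/\delta)/(6I)$.*

*Proof.* By truncating and padding, we may assume that on any input the learner makes exactly $T$ pulls and returns some $\hat w$. Let $\mathbb P_0$ and $\mathbb P_n$ be the laws of the interaction, and let $A_n=\{p\,g_n(\hat w)\ge\epsilon\}$. By (i), (1) and (3), $H_n$ has a feasible portfolio and $\mathbb P_n(A_n)\ge1-\delta$. By (ii), at most half of the events $A_n$ occur together. So the average of $\mathbb P_0(A_n)$ over $\mathcal N$ is at most $1/2$.

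The density of $Z_w$ under $H_n$, relative to $H_0$, is $1-\psi_{n,w}$. We have $\mathbb E_0\psi_{n,w}(Z_w)=0$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Hence the KL divergence of the law of $Z_w$ under $H_0$ from its law under $H_n$ is at most $I_n(w)$. By convexity, the same holds for $Y_w$. The chain rule and (iii) give

$$\sum_{n\in\mathcal N}\mathrm{KL}(\mathbb P_0\|\mathbb P_n)\le TI .$$

By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_n)\ge(1-\mathbb P_0(A_n))\ln(1/\delta)-\ln2$. Averaging over $n$ yields $TI/|\mathcal N|\ge\frac12\ln(1/\delta)-\ln2\ge\frac16\ln(1/\delta)$. □

We use two ripples. The first is a plane wave, for which the total information in one pull does not grow with $K$. The use of Bessel's inequality here follows statistical query lower-bounds (Blum *et al.* 1994).

**Lemma 5.** *Let $h(z)=-\frac12\sin(\omega z)$ with $\omega=2\pi d/B$. For every $w$,*

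$$\sum_{n\in\mathcal N_d}I_n(w)\le\frac{W+B}{4W}.$$

*If $S=B\langle n/d,U\rangle$ satisfies $|S|\le W/2$ with probability at least $7/8$ under $H_0$, then $g_n(n/d)\ge B/(8\pi dW)$.*

*Proof.* We work under $H_0$. Let $f$ be the density of $Z_w$. Given $Z_w=z$, the density $\pi_z$ of $U$ is at most $1/(Wf(z))$. Since

$$\omega Z_{n/d}=\omega Z_w+2\pi\langle n,U\rangle-2\pi d\langle w,U\rangle,$$

we have

$$|\psi_{n,w}(z)|\le\frac12\left|\int e^{2\pi i\langle n,u\rangle}\,e^{-2\pi id\langle w,u\rangle}\pi_z(u)\,du\right| .$$

The functions $e^{2\pi i\langle n,u\rangle}$ are orthonormal on the cube, so

$$\sum_n\psi_{n,w}(z)^2\le\frac14\int\pi_z^2\le\frac1{4Wf(z)}.$$

Integrating against $f$, whose support has length $W+B$, proves the first claim.

For the second, $g_n(n/d)=\mathbb E_0J(S)/W$, where $J(s)=\int_{s-W/2}^{s+W/2}h(z)\mathbf 1\{z\le0\}\,dz$. For $|s|\le W/2$, this integral equals

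$$J_0(s)=\frac{1-\cos(\omega(s-W/2))}{2\omega}.$$

For all $s$, both $|J(s)|$ and $|J_0(s)|$ are at most $1/\omega$. Moreover, $\mathbb E_0e^{i\omega S}=\mathbb E_0e^{2\pi i\langle n,U\rangle}=0$, so $\mathbb E_0J_0(S)=1/(2\omega)$. Therefore $\mathbb E_0J(S)\ge\frac1{2\omega}-\frac2\omega\cdot\frac18=\frac1{4\omega}$. □

The second ripple is confined to a thin slab around the threshold. For small $K$, this reduces the information by a further factor of order $d$.

**Lemma 6.** *Let $W=5B$ and $d\ge K+1$. There is an odd $h$ with $|h|\le1/2$ such that, for all $n\in\mathcal N_d$ and all $w$,*

$$g_n(n/d)=\frac1{20d},\qquad\sum_{n\in\mathcal N_d}I_n(w)\le\frac{25^K}{40d},\qquad\sum_{n\in\mathcal N_d}g_n(w)^2\le\frac{25^K}{325d^2}.$$

*Proof.* Let $\eta=B/d$ and $\lambda(z)=\frac14\max(0,\eta-|z|)$, and define

$$G(z)=\binom{2K}{K}^{-1}\sum_{j=-K}^{K}(-1)^j\binom{2K}{K+j}\lambda(z-j\eta).$$

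The function $G$ is even, vanishes outside $[-B,B]$, and is linear between consecutive multiples of $\eta$. Also, $|G|\le G(0)=\eta/4$. Thus $h=G'$, set to zero at the knots, is odd and bounded by $1/2$.

Fix $w$. Let $R_n=Z_{n/d}-Z_w=B\langle n/d-w,U\rangle$, so that $|R_n|\le B$, and let $G_n(z)=\mathbb E_0G(z+R_n)$. If $|z|\le2B$, then $|z-B\langle w,u\rangle|\le W/2$ for every $u$ in the cube. In that case $Z_w$ has density $1/W$ at $z$, and $U$ is uniform given $Z_w=z$. Hence $\psi_{n,w}(z)=G_n'(z)$. If $|z|>2B$, both sides vanish. It follows that

$$g_n(w)=G_n(0)/W,\qquad I_n(w)=\|G_n'\|_2^2/W. \tag{4}$$

At $w=n/d$ we have $G_n=G$, which gives the first claim.

Write $\theta=\eta|t|/2$ and $\operatorname{sinc}x=\sin x/x$. The Fourier transform of $G_n$ is

$$\widehat G_n(t)=\frac{4^K}{\binom{2K}K}\,\widehat\lambda(t)\,\sin^{2K}\!\theta\,\prod_{k=1}^K\operatorname{sinc}\big(\theta(n_k-dw_k)\big).$$

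The function $\min(1,x^{-2})$ dominates $\operatorname{sinc}^2x$, is unimodal, and has integral $4$. Hence $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\theta(j-x))\le1+4/\theta$ for every $x$. Also, $(1+4/\theta)\sin^2\theta\le5$ and $4^K/\binom{2K}K\le2K+1$. Summing over all $n\in\mathbb Z^K$ and using $K\ge2$, we obtain

$$\sum_n|\widehat G_n(t)|^2\le(2K+1)^2\,5^K\,|\widehat\lambda(t)|^2\le25^K|\widehat\lambda(t)|^2 .$$

By Plancherel's theorem,

$$\sum_n\|G_n'\|_2^2\le25^K\frac\eta8,\qquad\sum_n\|G_n\|_2^2\le25^K\frac{\eta^3}{24}.$$

Integrating $(G_n^2)'$ over each half-line gives $G_n(0)^2\le\|G_n\|_2\|G_n'\|_2$. By the Cauchy–Schwarz inequality, $\sum_nG_n(0)^2\le25^K\eta^2/13$. Substituting these bounds into (4), with $\eta/W=1/(5d)$, completes the proof. □

*Proof of Theorem 3.* Take $p=a$, $B=1/6$, $W=5/6$ and $r=1/2$. The rewards lie in $[0,1]$, and (2) is less than $4$. Let

$$d=\lfloor a/(252\epsilon)\rfloor,\qquad m=\lfloor d/10^6\rfloor,\qquad\mathcal N=\mathcal N_d .$$

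For small enough $c'$, we have $p/\epsilon\le300d$ and $2^m\ge54000\,d^2$. Both ripples have $g_n(n/d)>1/(126d)$, so condition (i) of Lemma 4 holds for either one.

**Case 1) $K>m$.** We use Lemma 5, which gives (iii) with $I=0.3$. Since $d\ge m+1$ and $K\ge m+1$,

$$N_d\ge\binom{K+m}{m+1}\ge\binom{K+m}{m}\ge2^m\ge54000\,d^2 .$$

Together with $g_n^2\le I_n$, this gives (ii). Lemma 4 yields $T\ge\frac12\binom{K+m}K\ln(1/\delta)$.

**Case 2) $K\le m$.** We use Lemma 6. Here

$$N_d\ge\frac{d^{K-1}}{(K-1)!}\ge10^{6(K-1)}\ge554\cdot25^K,$$

which gives (ii). Since $d/25\ge K+m$, Lemma 4 yields

$$\frac{T}{\ln(1/\delta)}\ge\frac{40\,dN_d}{6\cdot25^K}\ge\frac{(d/25)^K}{K!}\ge\binom{K+m}K .$$

Finally, $m\ge\lfloor ca/\epsilon\rfloor$ with $c=1/(3\cdot10^8)$. □

### 3.2 Lower-Bound for Many Arms

For a class $\mathcal C$, let $\underline\kappa(\mathcal C)$ and $\overline\kappa(\mathcal C)$ be the limit inferior and limit superior of $\ln T^*(\mathcal C)/\ln K$ as $K\to\infty$, with all other parameters fixed.

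**Theorem 7.** *Let $\delta\le1/8$.*

*(a) If $\beta=1/2$, $L\ge4$, and $\epsilon$ is small enough in terms of $\alpha$ and $L$, then*

$$\underline\kappa(\mathcal B(L))\ge\left\lfloor\frac{L}{302\,\epsilon}\right\rfloor .$$

*(b) If $\sigma L\ge8$, and $\epsilon$ is small enough in terms of $\alpha$ and $\sigma L$, then for every $\beta$,*

$$\underline\kappa(\mathcal S(\sigma,L))\ge\left\lfloor\frac{\sigma L\sqrt{\ln(1/\epsilon)}}{1208\,\epsilon}\right\rfloor .$$

*Proof.* Take $B=1/2$ in (a), and $B=\frac\sigma8\sqrt{\ln(1/\epsilon)}$ in (b). In both cases, use the plane wave with

$$p=\epsilon^{1/4},\qquad W=\frac{3p}L,\qquad r=\frac2L,\qquad d=\left\lfloor\frac{BL}{151\,\epsilon}\right\rfloor .$$

For small $\epsilon$, we have $p\le a$ and $W\le B$. The density bound (2) equals $L$. In (a), the rewards lie in $[0,1]$.

In (b), let $\xi=X_k-\beta$. Then $|\xi|\le B$ in the component of probability $p$, and $|\xi|\le r$ in the other. So, for small $\epsilon$,

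$$\mathbb Ee^{4\xi^2/\sigma^2}\le e^{1/4}+\epsilon^{1/4}\epsilon^{-1/16}\le2 .$$

Hence $\mathbb E\xi^{2j}\le j!\,(\sigma/2)^{2j}$ for all $j$. By symmetrization,

$$\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le\mathbb E\cosh(2\lambda\xi)\le\sum_{j\ge0}\frac{j!\,(\lambda\sigma)^{2j}}{(2j)!}\le e^{\lambda^2\sigma^2/2}.$$

Thus, in both cases, the hypotheses belong to the required class.

Let $\mathcal N=\mathcal N_d\cap\{0,1\}^K$. For $n\in\mathcal N$, the variable $S$ of Lemma 5 has variance $B^2/(12d)$. By Chebyshev's inequality, $|S|>W/2$ has probability at most $B^2/(3dW^2)=O(BL\sqrt\epsilon)$, which is below $1/8$ for small $\epsilon$. Lemma 5 then gives

$$p\,g_n(n/d)\ge\frac{BL}{24\pi d}>2\epsilon .$$

It also gives (iii) of Lemma 4 with an $I$ that does not depend on $K$. Since $g_n^2\le I_n$ and $|\mathcal N|=\binom Kd$, condition (ii) holds for large $K$. Lemma 4 yields $T^*=\Omega(K^d)$. □

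In this construction, any $d-1$ arms have the same joint law under $H_n$ as under $H_0$, because integrating out one $U_k$ with $n_k=1$ removes the ripple. The bound therefore holds even if the learner is given all these joint laws, and in particular all means and covariances.

## 4 Algorithm

Our algorithm replaces the indicator of $\{Y_w\le\beta\}$ by a polynomial of degree $O(L/\epsilon)$, as in agnostic learning of halfspaces (Kalai *et al.* 2008; Shalev-Shwartz *et al.* 2011). The risk then becomes a polynomial in $w$, which we learn with the optimal-design estimator of linear bandits (Bubeck *et al.* 2012). To obtain the exact power of $\epsilon$, we split the polynomial into dyadic levels, as in multilevel Monte Carlo (Giles 2008). The levels of high degree have many coefficients, but small variance.

Let $D=2^J$ be the smallest power of two with $D\ge20L/\epsilon$. Lemma 10, at the end of this section, provides polynomials $\varphi_m$ of degree at most $m$ with

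$$0\le\varphi_m\le1\ \text{ on }[0,1],\qquad\int_0^1|\varphi_m(x)-\mathbf 1\{x\le\beta\}|\,dx\le\frac5{2m}. \tag{5}$$

Set $q_0=\varphi_1$, and $q_j=\varphi_{2^j}-\varphi_{2^{j-1}}$ for $1\le j\le J$.

Let $\Phi_j(w)$ list a basis of the polynomials of degree at most $2^j$ on $\mathcal W$. By the theorem of (Kiefer and Wolfowitz 1960), there is a finitely supported distribution $\pi_j$ on $\mathcal W$ such that $V_j=\mathbb E_{\pi_j}\Phi_j\Phi_j^\top$ is invertible and

$$\Gamma_j(w,v)\triangleq\Phi_j(w)^\top V_j^{-1}\Phi_j(v)\quad\text{satisfies}\quad\Gamma_j(w,w)\le N_{2^j}\ \text{ for all }w\in\mathcal W .$$

Let $\mathcal G=\mathcal N_{KD}/(KD)$, so that $|\mathcal G|\le(e(D+1))^K$. Each $w$ can be rounded to a point $[w]\in\mathcal G$ with $\|w-[w]\|_1\le1/D$. Finally, let

$$\tau=\frac{\epsilon}{8(J+1)},\qquad\ell=\ln\frac{4(J+1)|\mathcal G|}{\delta},\qquad n_j=\left\lceil\frac{32LN_{2^j}\ell}{2^j\tau^2}\right\rceil .$$

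---

**Algorithm 1** Multilevel-Portfolio

**Input:** $\alpha,\beta,L,\epsilon_\mu,\epsilon_\rho,\delta$

1. Pull each arm $\lceil8\epsilon_\mu^{-2}\ln(4K/\delta)\rceil$ times, and let $\hat\mu$ be the vector of sample means.
2. **For** $j=0,\dots,J$: draw $v_1,\dots,v_{n_j}$ independently from $\pi_j$, pull them, and observe $y_1,\dots,y_{n_j}$. Set $\hat f_j(w)=\frac1{n_j}\sum_t\Gamma_j(w,v_t)\,q_j(y_t)$.
3. Set $\hat F(w)=\sum_{j=0}^J\hat f_j([w])$.
4. **Return** a point of $\{w:\hat F(w)\le1-\alpha+\epsilon/2\}$ at which $\langle w,\hat\mu\rangle$ is within $\epsilon_\mu/2$ of its supremum over this set. If the set is empty, return any portfolio.

---

**Theorem 8.** *Let $L\ge1$, $\delta\le1/2$ and $K\ge2$. Algorithm 1 is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct on $\mathcal B(L)$ with budget*

$$O\left(\binom{K+\lfloor80L/\epsilon\rfloor}{K}\ln^4\!\Big(\frac{2L}\epsilon\Big)\ln\frac1\delta+\frac K{\epsilon_\mu^2}\ln\frac K\delta\right),$$

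*where the implied constant is absolute. If $\epsilon_\mu\ge\epsilon$, the second term can be dropped. For every fixed $\epsilon_\mu$, we have $\overline\kappa(\mathcal B(L))\le80L/\epsilon$.*

*Proof.* Let $f_j(w)=\mathbb Eq_j(Y_w)$, which is a polynomial of degree at most $2^j$ in $w$. By (5) and the density bound,

$$\Big|\sum_jf_j(w)-F_w(\beta)\Big|\le\frac{5L}{2D}\le\frac\epsilon8,\qquad|q_j|\le1,\qquad\mathbb Eq_j(Y_v)^2\le\frac{8L}{2^j}.$$

For $v\sim\pi_j$, the definition of $V_j$ gives

$$\mathbb E\,\Gamma_j(w,v)f_j(v)=f_j(w),\qquad\mathbb E\,\Gamma_j(w,v)^2=\Gamma_j(w,w)\le N_{2^j}.$$

Also, $|\Gamma_j(w,v)|\le N_{2^j}$ by the Cauchy–Schwarz inequality. So $\hat f_j(w)$ is an average of i.i.d. terms with mean $f_j(w)$, absolute value at most $N_{2^j}$, and second moment at most $8LN_{2^j}/2^j$. Since $2^j\tau\le D\tau\le5L$, Bernstein's inequality gives

$$\mathbb P\big(|\hat f_j(w)-f_j(w)|>\tau\big)\le2\exp\left(-\frac{n_j\tau^2}{16LN_{2^j}2^{-j}+\frac43N_{2^j}\tau}\right)\le2e^{-\ell}.$$

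With probability at least $1-\delta/2$, none of these deviations occurs, for any $j$ and any $w\in\mathcal G$. Rounding changes $Y_w$ by at most $1/D$, and thus changes $F_w(\beta)$ by at most $L/D\le\epsilon/20$. Therefore

$$\sup_{w\in\mathcal W}|\hat F(w)-F_w(\beta)|\le\epsilon/3. \tag{6}$$

By Hoeffding's inequality, $\|\hat\mu-\mu\|_\infty\le\epsilon_\mu/4$ with probability at least $1-\delta/2$.

Suppose that both events hold. By (1) and (6), the set in Step 4 contains every feasible portfolio. Hence the output $\hat w$ has $\mu_{\hat w}\ge\mu^*-\epsilon_\mu$. It also has $F_{\hat w}(\beta)<1-\alpha+\epsilon$, so it is acceptable by (1).

It remains to count the pulls. As $N_m=\prod_{i=1}^{K-1}(m+i)/i$, the ratio $N_m/(m+1)$ is nondecreasing in $m$. Thus $N_{2^j}/2^j\le2N_D/D$. Using $1/\epsilon\le D/(20L)$ and $\ell=O(KJ\ln(1/\delta))$, we get

$$\sum_jn_j=O\big(KDN_D\,J^4\ln(1/\delta)\big).$$

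Now $KDN_D=K^2\binom{K+D-1}K$, and

$$\binom{K+2D}K\Big/\binom{K+D-1}K=\prod_{i=D}^{2D}\Big(1+\frac Ki\Big)\ge\Big(1+\frac K{2D}\Big)^{D+1}\ge\frac{K^2}8 .$$

Since $2D<80L/\epsilon$, the stated budget follows. If $\epsilon_\mu\ge\epsilon$, the cost of Step 1 is absorbed because $\binom{K+D}K\ge\binom K2\binom D2$. □

For unbounded arms, we clip each reward before applying the polynomial. The learner does not see individual rewards, so it must recover the moments of the clipped rewards from portfolio returns.

**Theorem 9.** *If $\epsilon$ is small enough in terms of $\sigma L$, then*

$$\overline\kappa(\mathcal S(\sigma,L))\le\left\lceil\frac{200\,\sigma L\sqrt{\ln(1/\epsilon)}}{\epsilon}\right\rceil .$$

*Proof.* Rescale so that $\sigma=1$, and let $D$ now denote the claimed bound. In this proof, "bounded" and $O(\cdot)$ allow dependence on every parameter except $K$ and the instance.

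With $O(K\ln K)$ pulls, obtain $\hat\mu$ such that $\|\hat\mu-\mu\|_\infty\le\epsilon_\mu/4$ and $\|\hat\mu-\mu\|_\infty\le1$ with probability at least $1-\delta/2$. Condition on such a $\hat\mu$. It suffices to construct an $\hat F$ that satisfies (6) with probability at least $1-\delta/2$, and then apply Step 4.

Let $\xi=X-\hat\mu$ and $\Xi_w=\langle w,\xi\rangle$. By Jensen's inequality, $\Xi_w-\mathbb E\Xi_w$ is $1$-sub-Gaussian. Hence $\mathbb P(|\Xi_w|>1+x)\le2e^{-x^2/2}$. Let $R=1+\sqrt{8\ln(1/\epsilon)}$, and let $\chi$ be the projection of $\mathbb R$ onto $[-R,R]$. For small $\epsilon$,

$$D\ge50LR/\epsilon,\qquad\mathbb P(|\Xi_w|>R)\le2\epsilon^4,\qquad\mathbb E|\xi_k-\chi(\xi_k)|\le2\epsilon^4 .$$

**Step 1) Reduction to clipped moments.** Fix $w$ and let $b=\beta-\langle w,\hat\mu\rangle$. Lemma 10, rescaled to $[-R,R]$, gives a polynomial $P_b$ of degree at most $D$, with values in $[0,1]$ on this interval, such that

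$$|\mathbb EP_b(\chi(\Xi_w))-F_w(\beta)|\le5LR/D+2\epsilon^4 .$$

By Markov's inequality for polynomials, $|P_b'|\le D^2/R$ on $[-R,R]$. Let $\Xi'_w=\sum_kw_k\chi(\xi_k)$, which lies in $[-R,R]$. Then $\mathbb E|\chi(\Xi_w)-\Xi'_w|\le\mathbb E|\Xi_w-\Xi'_w|\le2\epsilon^4$. For small $\epsilon$, it follows that

$$|\mathbb EP_b(\Xi'_w)-F_w(\beta)|\le\epsilon/10+2\epsilon^4(1+D^2)\le\epsilon/6 .$$

By equivalence of norms, the absolute values of the coefficients of $P_b$ sum to at most a bounded number $A$, uniformly in $b$. Each $\mathbb E(\Xi'_w)^j$ is a convex combination, with weights $w_{k_1}\cdots w_{k_j}$, of the numbers

$$m(k_1,\dots,k_j)=\mathbb E\prod_{i=1}^j\chi(\xi_{k_i}).$$

Thus (6) follows if we estimate these $O(K^D)$ numbers, $j\le D$, each to accuracy $\epsilon/(6A)$.

**Step 2) Estimation of a clipped moment.** We use the following case of Bernstein's weighted approximation problem (Lubinsky 2007). If $\chi$ is continuous and $\chi(x)e^{-|x|}\to0$ as $|x|\to\infty$, then for every $\zeta\in(0,1)$ there is a polynomial $q$ with $|q(x)-\chi(x)|\le\zeta e^{|x|}$ on $\mathbb R$. Telescoping the product gives

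$$\Big|\mathbb E\prod_iq(\xi_{k_i})-m(k_1,\dots,k_j)\Big|\le\zeta D(R+1)^D\max_k\mathbb Ee^{D|\xi_k|}.$$

The maximum is bounded, so we can fix $\zeta$, independently of $K$, to make this at most $\epsilon/(12A)$.

Expand $\prod_iq(\xi_{k_i})$ into monomials, and apply to each the polarization identity

$$\xi_{l_1}\cdots\xi_{l_s}=\frac1{s!}\sum_{\emptyset\ne E\subseteq\{1,\dots,s\}}(-1)^{s-|E|}\Big(\sum_{i\in E}\xi_{l_i}\Big)^s .$$

Each inner sum equals $|E|\,\Xi_v$ for some portfolio $v$. Hence $\mathbb E\prod_iq(\xi_{k_i})$ is a known linear combination of boundedly many moments $\mathbb E\Xi_v^s$, with bounded coefficients and bounded orders $s$.

A pull of $v$ reveals $\Xi_v^s$, whose variance is bounded. Using the median-of-means estimator with $O(\ln K)$ pulls per moment, we estimate all the linear combinations to accuracy $\epsilon/(12A)$, simultaneously, with probability at least $1-\delta/2$. The total budget is $O(K^D\ln K)$. □

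The last lemma is a classical Jackson-type estimate. We include its short proof.

**Lemma 10.** *For every $m\ge1$ and $\beta\in\mathbb R$, there is a polynomial $\varphi_m$ of degree at most $m$ that satisfies (5).*

*Proof.* Let $\Lambda(t)$ be the Fejér–Korovkin kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $\big|\sum_{j=0}^m\sin\frac{(j+1)\pi}{m+2}\,e^{ijt}\big|^2$. It is an even trigonometric polynomial of degree $m$, and $\int\Lambda(t)\cos t\,dt=\cos\frac\pi{m+2}$. Consequently,

$$\int|t|\Lambda(t)\,dt\le\pi\Big(\int\sin^2(t/2)\Lambda(t)\,dt\Big)^{1/2}=\pi\sin\frac\pi{2(m+2)}\le\frac{\pi^2}{2m}.$$

Let $u(\theta)=\mathbf 1\{(1+\cos\theta)/2\le\beta\}$. The periodic convolution $u*\Lambda$ is even and takes values in $[0,1]$. So it equals $\varphi_m((1+\cos\theta)/2)$ for a polynomial $\varphi_m$ of degree at most $m$. Since $u$ is the indicator of an arc, a shift by $t$ changes it by at most $2|t|$ in $L^1[-\pi,\pi]$. The integral in (5) is therefore at most

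$$\frac14\|u*\Lambda-u\|_1\le\frac12\int|t|\Lambda(t)\,dt\le\frac5{2m}. \qquad □$$

## 5 Discussion and Concluding Remarks

Theorems 3 and 8 together give the binomial formula of the abstract, and Theorems 7–9 give the two exponents. They show that the polynomial guarantees of (David *et al.* 2018) cannot be extended to portfolios under assumptions on the individual arms and a density bound alone. Some restriction on the dependence, or richer feedback, is necessary.

The lower-bounds are robust in two further ways. First, they survive a tolerance on the threshold. A portfolio with $\rho_w(\alpha-\epsilon/2)\ge\beta-\epsilon/(2L)$ has $F_w(\beta)\le1-\alpha+\epsilon$, and this is all that Lemma 4 uses. Second, they apply to expected sample complexity, without the factor $\ln(1/\delta)$. Indeed, by Markov's inequality, a learner with $\delta\le1/16$ and at most $T$ expected pulls on every instance is correct with budget $16T$ and confidence $7/8$.

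Several questions remain. Our bounds do not determine the constant in the exponent of $K$, and they leave a factor of $\ln^4(1/\epsilon)$ for fixed $K$. They take $\epsilon$ small relative to $L$, so they do not settle whether the exponent stays bounded when $\epsilon$ is fixed and $L\to\infty$. Finally, we have only counted pulls, and have not optimized the running time of Algorithm 1.
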